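# Cliques and the Maximum of Neural Complexity under Bounded Synaptic Input

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural complexity of Tononi, Sporns and Edelman is meant to be large in systems that combine segregation with integration. It has long been expected that the networks which maximize it are modular but connected, like the cerebral cortex. Support for this view has come from numerical optimization and from the weak-coupling motif expansion of Barnett, Buckley and Bullock [Phys. Rev. E **83**, 041906 (2011)]. Neither determines the maximum.

We study the exact measure for Ornstein-Uhlenbeck dynamics on directed, signed, weighted networks without self-connections. Each node receives total absolute weight at most $w<1$, and no weight exceeds $w/d$ in magnitude, where $d$ is a positive integer. When $d+1$ divides the number of nodes, we prove that no such network exceeds the complexity of disconnected $(d+1)$-cliques by more than a factor $1+2/d$. Among symmetric networks these cliques are the only maximizers, up to sign changes, for all $d$ and $w$. They are the only maximizers among all networks of the class whenever $w\le d/(d+\Lambda)$, with $\Lambda$ an absolute constant, and every near-maximizer is then close to them. Some restriction on $w$ is necessary: for every $d$, in large networks sufficiently near instability, adding integrating hubs does better.

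## I. Introduction

A measure of complexity expresses a view about what good organization is, and that view is most clearly seen in the systems which score highest. For the neural complexity $\mathcal C_N$ of Tononi, Sporns and Edelman [1] the question has special force. The measure was proposed to explain why the cortex is at once divided into specialized groups and bound into a whole.

Sporns *et al.* [2] approached the question by evolving graphs for high complexity under a fixed wiring budget. They obtained dense groups of nodes joined by sparse bridges. De Lucia *et al.* [3] began the analytical study of the dependence on topology. Barnett, Buckley and Bullock corrected the underlying covariance calculation and moved to a continuous time model [4]. They then showed that, to third order in the coupling, complexity is determined by connections, reciprocal pairs and 3-cycles, and they suggested that longer cycles enter at higher orders [5].

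Disjoint cliques maximize the number of triangles in a graph of bounded degree [6], so this expansion hints that the bridges in [2] may be dispensable. However, it does not decide what happens at a fixed coupling, where long cycles through many modules could reverse the comparison. Buzzi and Zambotti [7, 8] studied the maximum over arbitrary distributions on a finite alphabet, and listed the inclusion of a connectivity graph among their open directions. To our knowledge the maximization over networks has remained unsolved.

Here we treat that problem in the model of [4, 5], with total input per node bounded by $w<1$ and individual weights bounded by $w/d$. We start by writing the measure as a spectral function minus a remainder that lies above certain of its tangent planes. This shows that disconnected $(d+1)$-cliques are optimal to within a factor $1+2/d$ (Theorem 1). For networks whose size is a multiple of $d+1$, we go on to show that they are exactly optimal in the symmetric case at every coupling (Theorem 2). Our main result is that they are exactly optimal, with a stability estimate, in the general directed case when $w\le d/(d+\Lambda)$ for an absolute constant $\Lambda$ (Theorem 3).

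We end with an example in which a hub weakly reads the activity of many cliques. It shows that the conclusion of Theorem 3 fails in large networks when $1-w\le e^{-80\sqrt d}$ (Theorem 4).

## II. Neural complexity

### A. The model and the wiring constraints

Let $C_{ij}$ be the weight of the connection from node $i$ to node $j$ in a network of $n$ nodes. As in [4, 5], the activity is the stationary solution of
$$d\mathbf X=-\mathbf X(I-C)\,dt+d\mathbf W .$$
Write $\Omega$ for its covariance matrix, and put $\Sigma=2\Omega$ and $M=C^{\mathsf T}$. Then
$$\Sigma=I+\tfrac12\,(M\Sigma+\Sigma M^{\mathsf T}),\tag{1}$$
and neural complexity is
$$\mathcal C_N=\frac12\sum_{k=1}^{n-1}\Big(\langle\ln\det\Sigma_S\rangle_{|S|=k}-\frac kn\ln\det\Sigma\Big),\tag{2}$$
where $\Sigma_S$ is the principal submatrix on the set $S$. We work with $F(C)=2\,\mathcal C_N/(n+1)$.

Fix an integer $d\ge1$ and a number $0<w<1$, and set
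$$a=\frac wd,\qquad m=d+1,\qquad b=\frac{w+a}{1+a}.$$
We call $C$ *admissible* if
$$C_{ii}=0,\qquad |C_{ij}|\le a,\qquad \sum_i|C_{ij}|\le w\quad\text{for every }j.\tag{3}$$
The spectral radius is then at most $w$, so the stationary process exists. The total output of a node is unrestricted.

The class contains every directed graph of in-degree at most $d$ with weights in $[-a,a]$. For graphs of in-degree exactly $d$ with equal weights, the weight $a$ is the spectral normalization of [5] with scale parameter $w$.

A *clique network* $C_0$ is given by a partition of the nodes into blocks of size $m$, together with signs $\sigma_i=\pm1$. Its weights are $a\sigma_i\sigma_j$ between distinct nodes of a block, and zero otherwise. The signs amount to the substitution $X_i\to\sigma_iX_i$ and do not affect complexity. Each block has one eigenvalue $w$ and $d$ eigenvalues $-a$.

Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. All constants implied by $O(\cdot)$ are absolute.

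### B. The measure as a sum over closed walks

Let $\mathbb E_p$ denote the average over a random set $S$ that contains each node independently with probability $p$. If $p$ is uniform on $[0,1]$, then $|S|$ is uniform on $\{0,\dots,n\}$. This gives the representation of Buzzi and Zambotti [7],
$$F(C)=\int_0^1\big(\mathbb E_p\ln\det\Sigma_S-p\ln\det\Sigma\big)\,dp .\tag{4}$$
Thus $F$ is additive over disconnected components, and is unchanged when $\Sigma$ is multiplied by a positive scalar.

Jacobi's identity says that $\det\Sigma_S=\det\Sigma\,\det(\Sigma^{-1})_{S^c}$. Substituting $p\to1-p$, we see that (4) is also unchanged when $\Sigma$ is inverted. Define the *effective coupling* $K=I-\Sigma^{-1}$. It is symmetric, satisfies $K\prec I$, and equals $C$ when $C$ is symmetric. We have
$$F(C)=\Phi(K):=\int_0^1\big(\mathbb E_p\ln\det(I-K_S)-p\ln\det(I-K)\big)\,dp .\tag{5}$$

For a closed walk $\gamma=(x_0,\dots,x_{\ell-1},x_0)$, let $K(\gamma)$ be the product of its $\ell$ weights and $v(\gamma)$ its number of distinct nodes. The walk lies in $S$ with probability $p^{v(\gamma)}$. If the absolute row sums of $K$ are less than one, expanding the logarithms therefore gives
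$$\Phi(K)=\sum_{\ell\ge2}\frac1\ell\sum_{|\gamma|=\ell}K(\gamma)\Big(\frac12-\frac1{v(\gamma)+1}\Big).\tag{6}$$
For symmetric $C$, the terms $\ell=2,3$ reproduce the approximation of [4, 5]. Caprioglio *et al.* [9] obtained an expansion of the same kind for the O-information.

For one clique, $I-K$ is proportional to $I-(b/m)\mathbf 1\mathbf 1^{\mathsf T}$. Hence every clique network has $F=nf_*$, where
$$f_*=\frac1m\bigg[\frac1{m+1}\sum_{k=0}^m\ln\Big(1-\frac{kb}m\Big)-\frac12\ln(1-b)\bigg].\tag{7}$$

### C. The spectral approximation

Expansion in principal minors gives $\mathbb E_p\det(I-K_S)=\det(I-pK)$. Consequently
$$\Phi(K)=\operatorname{tr}\varphi(K)-\Gamma(K),\tag{8}$$
where, for $x<1$,
$$\varphi(x)=\int_0^1\big[\ln(1-px)-p\ln(1-x)\big]dp=\Big(\frac12-\frac1x\Big)\ln(1-x)-1,$$
and
$$\Gamma(K)=\int_0^1\big[\ln\mathbb E_p\det(I-K_S)-\mathbb E_p\ln\det(I-K_S)\big]dp .$$
Jensen's inequality gives $\Gamma\ge0$. Exact results need the following sharper property.

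**Lemma 1.** *Let $K^0\prec I$ be symmetric with zero diagonal. For every symmetric $K\prec I$,*
$$\Gamma(K)\ge\Gamma(K^0)+\langle\nabla\Gamma(K^0),K-K^0\rangle .$$

*Proof.* Fix $p$ and write $\Gamma_p$ for the integrand. Put $J=I-K$, $J^0=I-K^0$ and
$$R(S)=\frac{\det J^0_S}{\mathbb E_p\det J^0_S}.$$
Jensen's inequality for the probability measure with density $R$ gives
$$\Gamma_p(K)-\Gamma_p(K^0)\ge\mathbb E_p\Big[(R-1)\ln\frac{\det J_S}{\det J_S^0}\Big].$$
Now
$$\ln\frac{\det J_S}{\det J^0_S}=\operatorname{tr}\big[(J_S^0)^{-1}(J-J^0)_S\big]-D(S),$$
where $D(S)$ is twice the Kullback-Leibler divergence of $\mathcal N(0,J_S)$ from $\mathcal N(0,J^0_S)$. The contribution of the trace term is exactly the derivative of $\Gamma_p$ at $K^0$ in the direction $K-K^0$.

The function $D$ is nondecreasing in $S$, because taking marginals cannot increase divergence. The function $R$ is nonincreasing in $S$, because $\det J^0_{S\cup\{x\}}\le J^0_{xx}\det J^0_S$ and $J^0_{xx}=1$. Harris's inequality [10] states that oppositely monotone functions of independent variables have nonpositive covariance. Hence $-\mathbb E_p[(R-1)D]\ge0$. Integrating over $p$ completes the proof. ∎

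We bound the spectral term by Hermite interpolation, as in linear programming bounds for energy [11].

**Lemma 2.** *Let $0\le\alpha\le\omega<1$ with $\omega>0$. There are constants $c_0,c_1$, $\beta\ge\omega^2/60$ and $\mu\ge(1-\omega)^2/12$ such that, for all $x<1$,*
$$\varphi(x)=c_0+c_1x+\beta x^2+\frac{\mu}{1-x}-\rho(x),$$
*where $\rho(-\alpha)=\rho(\omega)=0$ and*
$$\rho(x)\ge\beta\,\frac{(x+\alpha)^2(x-\omega)^2}{(2-x)^2}.$$

*Proof.* Integration by parts gives
$$\eta(x):=(1-x)\varphi(x)=\int_0^1\big(s-\tfrac12\big)\frac{x(1-x)}{1-sx}\,ds .$$
As a function of $x$, the fraction is an affine function minus $(1-s)s^{-2}(1-sx)^{-1}$. The divided difference of $(1-sx)^{-1}$ at $x_0,\dots,x_k$ is $s^k/\prod_i(1-sx_i)$.

Put $q(s)=(1+s\alpha)(1-s\omega)$, $W=q^{-2}$ and $\pi(x)=(x+\alpha)^2(x-\omega)^2$. Let $P$ be the cubic that matches $\eta$ and $\eta'$ at $-\alpha$ and $\omega$. Its leading coefficient is $-\beta$, where
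$$\beta=\int_0^1\big(s-\tfrac12\big)s(1-s)W(s)\,ds,$$
and its error is
$$P(x)-\eta(x)=\pi(x)\int_0^1\big(s-\tfrac12\big)s(1-s)W(s)\,\frac{s}{1-sx}\,ds .\tag{9}$$
Dividing by $1-x$ gives the stated form, with $\mu=P(1)$ and $\rho=(P-\eta)/(1-x)$.

The function $q$ decreases from $1$. For $s\ge\frac12$,
$$q(1-s)-q(s)=(2s-1)(\omega-\alpha+\alpha\omega)\ge(2s-1)\omega^2,$$
so $W(s)-W(1-s)\ge2(2s-1)\omega^2$. Pairing $s$ with $1-s$ gives
$$\beta\ge2\omega^2\int_0^1\big(s-\tfrac12\big)^2s(1-s)\,ds=\frac{\omega^2}{60}.$$

Any increasing function $g$ satisfies $(s-\frac12)g(s)\ge(s-\frac12)g(\frac12)$. Taking $g=s/(1-sx)$ shows that the integral in (9) is at least $\beta/(2-x)$, which gives the bound on $\rho$. Finally, let $x\to1$ in (9) and take $g=W$:
$$\mu=\pi(1)\int_0^1\big(s-\tfrac12\big)s^2W(s)\,ds\ge\frac{(1-\omega)^2}{12}.\qquad∎$$

## III. Relating wiring constraints to complexity

In a directed network $K$ is a nonlinear function of $C$, and it need not be admissible. Nevertheless, the three spectral sums that occur in Lemma 2 are controlled by two of the motif counts of [5]. Define the *deficits* of reciprocal pairs and of directed 3-cycles by
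$$D_2=naw-\operatorname{tr}M^2,\qquad D_3=naw^2-a\operatorname{tr}M^2-\operatorname{tr}M^3 .$$
Let
$$G=\frac1{1+a}\Big(1+\frac a{1-w}\Big),$$
which is the diagonal entry of $\Sigma$ in a clique network.

**Lemma 3.** *Let $C$ be admissible. Then:*

(i) *$D_2,D_3\ge0$, and $V:=nG-\operatorname{tr}\Sigma\ge D_2/4+D_3/8$;*

(ii) *$\operatorname{tr}K=0$, $\;D_2/2\le naw-\|K\|^2\le D_2$, and $\|M-K\|^2\le D_2$.*

*Proof.* (i) Let $\mathcal LX=(MX+XM^{\mathsf T})/2$. Multiplication by $M$ on the left, or by $M^{\mathsf T}$ on the right, multiplies the largest absolute entry of a matrix by at most $w$. So (1) gives $\Sigma=\sum_{r\ge0}\mathcal L^rI$, and therefore
$$(1+a)\Sigma=I+\sum_{r\ge0}\mathcal L^rB,\qquad B=\tfrac12\big[(aI+M)+(aI+M^{\mathsf T})\big].$$
The matrix $\mathcal L^rB$ is an average of $2^{r+1}$ products, each of the form $M^i(aI+M)(M^{\mathsf T})^{r-i}$ or the transpose of such a product. The entries of $aI+M$ have magnitude at most $a$, so each product has trace at most $naw^r$.

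For $r=1$, two of the four products have trace $naw-D_2$. For $r=2$, two of the eight have trace $naw^2-D_3$. Thus $D_2,D_3\ge0$ and $(1+a)V\ge D_2/2+D_3/4$.

(ii) With $J=\Sigma^{-1}=I-K$, equation (1) reads $J=J^2+(JM+M^{\mathsf T}J)/2$. Work in an orthonormal eigenbasis of $J$, with eigenvalues $j_i>0$. The equation becomes
$$M_{ii}=1-j_i=K_{ii},\qquad j_iM_{ik}+j_kM_{ki}=0\quad(i\ne k).$$
In this basis $K$ is the diagonal part of $M$, and $M_{ik}M_{ki}\le0$ for $i\ne k$. It follows that $\operatorname{tr}K=\operatorname{tr}M=0$, that $\|M-K\|^2=\|M\|^2-\|K\|^2$, and that
$$\operatorname{tr}M^2\le\|K\|^2\le\big\|\tfrac12(M+M^{\mathsf T})\big\|^2=\tfrac12\big(\|M\|^2+\operatorname{tr}M^2\big).$$
The claims follow, since (3) gives $\|M\|^2\le naw$. ∎

**Theorem 1.** *For all $n$, $d$ and $0<w<1$, every admissible network satisfies*
$$F(C)\le\frac nm\min\big\{\varphi(w)+d\,\varphi(-a),\ \varphi(b)\big\}\le\Big(1+\frac2d\Big)nf_* .$$

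*Proof.* By passing to $m$ disjoint copies, we may assume that $m$ divides $n$. Let $C_0$ be a clique network on $n$ nodes. It has $\operatorname{tr}C_0=0$, $\|C_0\|^2=naw$ and $\operatorname{tr}(I-C_0)^{-1}=nG$. Lemma 2 with $(\alpha,\omega)=(a,w)$ gives
$$\Delta:=\operatorname{tr}\varphi(C_0)-\operatorname{tr}\varphi(K)=\beta\big(naw-\|K\|^2\big)+\mu V+\operatorname{tr}\rho(K).\tag{10}$$
Each term on the right is nonnegative by Lemmas 2 and 3. Together with (8), this proves the first bound in the minimum.

For the second, put $K'=(K+aI)/(1+a)$ and $C_0'=(C_0+aI)/(1+a)$. Scale invariance gives $\Phi(K')=\Phi(K)$. Lemma 3 gives
$$\operatorname{tr}K'=\operatorname{tr}C_0',\qquad \|K'\|\le\|C_0'\|,\qquad \operatorname{tr}(I-K')^{-1}\le\operatorname{tr}(I-C_0')^{-1}.$$
The eigenvalues of $C'_0$ are $0$ and $b$. So Lemma 2 with $(\alpha,\omega)=(0,b)$ yields $F(C)\le n\varphi(b)/m$.

It remains to compare $\varphi(b)$ with $f_*$. The function $u(p)=\ln(1-pb)-p\ln(1-b)$ is concave, vanishes at $0$ and $1$, and has integral $\varphi(b)$. By (7), its trapezoidal sum with $m$ equal intervals is $(m+1)f_*$.

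Such a function is a nonnegative mixture of the tents $p\mapsto\min(p,t)-pt$. Write $t=(k+\theta)/m$ with $k\in\{0,\dots,m-1\}$ and $0\le\theta\le1$. The tent has integral $t(1-t)/2$ and trapezoidal error $\theta(1-\theta)/(2m^2)$. Since $(k+\theta)(m-k-\theta)\ge m\theta(1-\theta)$, the relative error is at most $1/m$. Hence $(m+1)f_*\ge(1-1/m)\varphi(b)$, which is the last inequality. ∎

At moderate coupling the first bound is much tighter than the factor $1+2/d$ suggests. For $d=8$ and $w=\frac12$ it is $0.04217\,n/9$, while cliques achieve $0.04166\,n/9$. No admissible network can then improve on cliques by as much as $1.3\%$.

## IV. The most complex networks

### A. Undirected networks

By (6), a closed walk is worth more when it visits more nodes. Cliques make return to the starting point likely, but they keep the number of visited nodes small. In symmetric networks the first effect always prevails.

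**Theorem 2.** *For all $n$, $d$ and $0<w<1$, every symmetric admissible network satisfies $F(C)\le nf_*$. Equality holds if and only if $C$ is a clique network.*

*Proof.* By (6), replacing each weight by its absolute value cannot decrease $F$. So suppose first that $C\ge0$.

Let $(Y_t)$ be the walk that starts at $x$, steps from $y$ to $z$ with probability $C_{yz}$, and is otherwise killed. Let $R_t$ be the number of distinct nodes visited by time $t$. Let $Z_j$ be the set of the first $j$ distinct nodes visited, or of all visited nodes if there are fewer than $j$. Define
$$A_j(x)=\sum_{t\ge0}\mathbb E\big[\mathbf 1_{Y_t=x}\min(R_t,j)\big],\qquad T_j(x)=\sum_{t\ge0}\mathbb P(Y_t\in Z_j).$$
We show that a clique maximizes both quantities.

*Step 1: the occupation time $T_j$.* For $j\ge m$ we have $T_j\le1/(1-w)$, with equality in a clique. Let $j\le d$. Put $q_t=\mathbb P(Y_t\in Z_j)$, and let $r_t$ be the probability that the walk is alive at time $t$ with $R_t<j$.

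If $R_t<j$, the next step lands in $Z_j$ with probability at most $w$. If $R_t\ge j$, the set $Z_j$ is already determined, and this probability is at most $a(j-\mathbf 1_{Y_t\in Z_j})$. Hence
$$q_{t+1}\le wr_t+aj(w^t-r_t)-a(q_t-r_t).$$
Summing over $t$ gives
$$(1+a)T_j\le1+\frac{aj}{1-w}+\big(w-a(j-1)\big)\sum_tr_t ,\tag{11}$$
with equality in a clique.

To bound $\sum_tr_t$, put $s_i=a(i-1)$ and
$$u_i=\frac1{1-w}\Big(1-\prod_{k=i}^{j-1}\frac{w-s_k}{1-s_k}\Big),\qquad 1\le i\le j.$$
These numbers decrease to $u_j=0$, and $u_i=1+s_iu_i+(w-s_i)u_{i+1}$ for $i<j$. A walk that has seen $i$ nodes steps to an old node with probability at most $s_i$, and survives with probability at most $w$. Assign the value $0$ to a killed walk. Then, while $R_t<j$, the quantity $u_{R_t}$ falls by at least $1$ per step in expectation. Thus $\sum_tr_t\le u_1$, again with equality in a clique. By (11), a clique maximizes $T_j$.

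*Step 2: the weighted return count $A_j$.* The Green function of the walk is $\Sigma=(I-C)^{-1}$. By the strong Markov property,
$$A_j=\mathbb E\sum_{z\in Z_j}\Sigma_{zx},\qquad T_j=\mathbb E\sum_{z\in Z_j}\Sigma_{zz}.$$
Let $h'$ be the largest probability of ever reaching one given node from another. Conditioning on the first step gives $h'\le a+(w-a)h'$, so
$$h'\le h:=\frac a{1-w+a}<1 .$$
Symmetry now gives $\Sigma_{zx}=\Sigma_{xz}\le h\Sigma_{zz}$ for $z\ne x$. Therefore
$$A_j\le(1-h)T_1+hT_j,\tag{12}$$
with equality in a clique. So a clique maximizes $A_j$.

*Step 3: summation.* For every integer $v\ge2$,
$$\frac12-\frac1{v+1}=\sum_{j\ge3}\frac{2\min(v,j)}{j(j+1)(j+2)},$$
as one sees by checking $v=2$ and taking differences in $v$. Let $A_j(x;\tau)$ be the quantity $A_j(x)$ for the network $\tau C$, which is admissible with $\tau w$ in place of $w$. By (6),
$$F(C)=\int_0^1\sum_x\sum_{j\ge3}\frac{2\,(A_j(x;\tau)-1)}{j(j+1)(j+2)}\,\frac{d\tau}\tau\le nf_* .$$

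*Step 4: equality.* If equality holds, then for some $\tau\in(0,1]$ inequality (12) forces $T_1(x)=\Sigma_{xx}$ to take its clique value at every node of $\tau C$. Lemma 3(i) gives $D_2=D_3=0$ for $\tau C$, and hence for $C$. The condition $D_2=0$ makes $C/a$ the adjacency matrix of a $d$-regular graph. The condition $D_3=0$ then makes any two neighbors of a node adjacent. So $C$ is a clique network.

For signed $C$, equality in addition requires every triangle in (6) to have positive weight. This means that $C_{ij}=a\sigma_i\sigma_j$ within each block. ∎

### B. Directed networks

Without symmetry, $\Sigma$ is no longer the Green function of a walk on the network, and the preceding argument is unavailable. We return to the decomposition (8).

**Theorem 3.** *There are absolute constants $\Lambda,c>0$ with the following property. Suppose that $w\le d/(d+\Lambda)$ and that $d+1$ divides $n$. Then every admissible network satisfies*
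$$F(C)\le nf_*-c\,w\min_{C_0}\|C-C_0\|^2,\tag{13}$$
*where the minimum is over clique networks. In particular, clique networks are the only maximizers of $\mathcal C_N$, and the maximum is $n(n+1)f_*/2$.*

*For the same range of $w$, if $d+1$ does not divide $n$, then $F(C)<nf_*$.*

The hypothesis on $w$ says that $a\le1/(d+\Lambda)$, whereas cliques lose stability at $a=1/d$. Equivalently, the correlation $h$ between two nodes of a clique is at most $1/(\Lambda+1)$. It covers each $d$ at weak coupling, and each $w<1$ at large $d$, uniformly in $n$.

The proof compares the loss in $\operatorname{tr}\varphi$ with the possible decrease in $\Gamma$. Both are measured by the quantity
$$\varepsilon=D_2+\min\{D_3/w,\ D_K\},\qquad D_K=\sum_i\operatorname{dist}\big(\kappa_i,\{-a,w\}\big)^2,$$
where the $\kappa_i$ are the eigenvalues of $K$. We first show that $\varepsilon$ bounds the squared distance to a clique network linearly.

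**Lemma 4.** *If $C$ is admissible and $m$ divides $n$, there is a clique network $C_0$ with $\|C-C_0\|^2=O(\varepsilon)$.*

*Proof.* Put $\delta=\varepsilon/a^2$.

*Step 1: rounding to a signed graph.* With its diagonal entry omitted, each row of $M/a$ lies in the polytope $\{\|\cdot\|_\infty\le1,\ \|\cdot\|_1\le d\}$. The vertices of this polytope have exactly $d$ nonzero entries, each equal to $\pm1$. Draw a matrix $A$ with zero diagonal and independent rows of this kind, such that $\mathbb EA=M/a$.

Each nonzero monomial of $\operatorname{tr}A^2$ or $\operatorname{tr}A^3$ uses distinct rows. So the quantities
$$\delta_2=nd-\operatorname{tr}A^2,\qquad\delta_3=nd^2-\operatorname{tr}A^2-\operatorname{tr}A^3$$
have means $D_2/a^2$ and $D_3/a^3$. They are nonnegative by Lemma 3. Also
$$\mathbb E\|A-M/a\|^2=nd-\|M\|^2/a^2\le D_2/a^2 .$$
By Markov's inequality, we may fix an outcome in which each of these three variables is at most four times its mean.

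Define a signed undirected graph $H$ by $H_{xy}=A_{xy}$ if $A_{xy}=A_{yx}$, and $H_{xy}=0$ otherwise. Its degrees are at most $d$, and
$$\nu:=\|A-H\|^2=\sum_x(d-\deg x)\le\delta_2=O(\delta).$$
Put $N=I+H$. Let $t(e)$ be the number of triangles through the edge $e$ whose signs have positive product.

*Step 2: few triangles are missing.* We claim that
$$Z:=\sum_e\big(d-1-t(e)\big)=O(d\delta).\tag{14}$$

Suppose first that $D_3/w\le D_K$, so that $\delta_3=O(d\delta)$. At most $3d\nu$ closed 3-walks of $A$ use an entry outside $H$. Hence $\operatorname{tr}A^3\le2\sum_et(e)+3d\nu$. This gives $2Z\le\delta_3+3d\nu$, which proves (14).

Suppose instead that $D_K<D_3/w$. Step 1 and Lemma 3(ii) give $\|K-aH\|^2=O(\varepsilon)$. By the Hoffman-Wielandt inequality [12], the ordered spectra of two symmetric matrices are at Euclidean distance at most the Frobenius distance between the matrices. So the squared distances from the eigenvalues of $N$ to $\{0,m\}$ sum to $O(\delta)$. These eigenvalues lie in $[1-d,m]$. It follows that
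$$E:=N^2/m-N\quad\text{satisfies}\quad\|E\|^2=O(\delta).$$

Call a path $y$–$x$–$z$ in $H$, with $y\ne z$, *open* if $N_{xy}N_{xz}N_{yz}\le0$. For such a path let $\tau=\max(|E_{xy}|,|E_{xz}|,|E_{yz}|)$. After sign changes we may assume that $N_{xy}=N_{xz}=1$ and $N_{yz}\le0$.

The rows $N_x,N_y,N_z$ have entries in $\{0,\pm1\}$ and squared norm at most $m$. Thus $\|N_y-N_x\|^2$ and $\|N_z-N_x\|^2$ are at most $2m\tau$. Moreover $\|N_y\|^2\ge\langle N_x,N_y\rangle\ge m(1-\tau)$, the same holds for $N_z$, and $\langle N_y,N_z\rangle\le m\tau$. Therefore
$$2m-4m\tau\le\|N_y-N_z\|^2\le8m\tau,$$
and so $\tau\ge\frac16$.

Only $O(\delta)$ pairs of nodes have $|E_{xy}|\ge\frac16$, and each pair lies in at most $3d$ paths of length two. So there are $O(d\delta)$ open paths. For an edge $e=xy$, the number $d-1-t(e)$ equals $d-\deg x$ plus the number of open paths $y$–$x$–$z$. Summing over edges proves (14).

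*Step 3: forming classes.* We use Broder's minimum-hash idea [13]. Order the nodes uniformly at random. Give each node $x$ the label $z$, where $z$ is the first node in its closed neighborhood, and the sign $\sigma_x=N_{xz}$. Nodes with the same label form a class, which has at most $m$ members.

Call an edge $e=xy$ *satisfied* if its ends have the same label and $H_{xy}=\sigma_x\sigma_y$. The union of the two closed neighborhoods has at most $2m-2-t(e)$ nodes. The edge is satisfied if the first of them is $x$, $y$, or the apex of a positive triangle on $e$. So it fails to be satisfied with probability at most
$$1-\frac{2+t(e)}{2m-2-t(e)}\le\frac{2\,(d-1-t(e))}m .$$
By (14), some ordering has $nd/2-O(\delta)$ satisfied edges. Its class sizes $k_i$ then obey
$$\sum_ik_i(m-k_i)=nd-\sum_ik_i(k_i-1)=O(\delta).$$

*Step 4: equalizing the classes.* There are at least $n/m$ classes. Keep the $n/m$ largest, and fill them to size $m$ with the remaining nodes. The number of nodes moved is
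$$\sum_{\text{kept}}(m-k_i)=\sum_{\text{others}}k_i .$$
If every kept class has size at least $m/2$, the left side is $O(\delta/m)$. Otherwise every other class has size less than $m/2$, and the right side is $O(\delta/m)$. The moves therefore affect $O(\delta)$ edges.

Let $C_0$ be the clique network with the resulting blocks and the signs $\sigma$. Both $A$ and $C_0/a$ have $nd$ nonzero entries, and they agree on all but $O(\delta)$ of them. Step 1 now gives $\|C-C_0\|^2=\|M-C_0\|^2=O(\varepsilon)$. ∎

Next we show that the tangent plane of $\Gamma$ at a clique network has small slope.

**Lemma 5.** *At a clique network, $\nabla\Gamma(C_0)=\lambda'I+\lambda C_0$ for scalars $\lambda',\lambda$, with*
$$0\le\lambda\le\frac{w^2}{(d+2)(1-w)} .$$

*Proof.* The function $\Gamma$ is invariant under conjugation by signed permutation matrices, so we may assume $C_0\ge0$. Reversing the sign of one block fixes $C_0$. Hence the gradient vanishes between blocks, and permutation symmetry gives the stated form.

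We have $\varphi(x)=\sum_{\ell}\frac{x^\ell}\ell\big(\frac12-\frac1{\ell+1}\big)$. Combining this with (6) and (8) gives
$$\lambda\,\frac{nw^2}d=\frac{d}{d\tau}\Gamma(\tau C_0)\Big|_{\tau=1}=\sum_{\ell\ge4}\sum_{|\gamma|=\ell}C_0(\gamma)\Big(\frac1{v(\gamma)+1}-\frac1{\ell+1}\Big).$$
The sum starts at $\ell=4$ because shorter closed walks of nonzero weight repeat no node. All of its terms are nonnegative.

Let $R_t$ be the number of nodes visited in $t$ steps by simple random walk on the complete graph with $m$ nodes. The last step of a closed walk has weight $w/d$. So the term of index $\ell$ is at most
$$\frac{nw^\ell}d\,\mathbb E\Big[\frac1{R_{\ell-1}+1}-\frac1{\ell+1}\Big].\tag{15}$$

Put $y_t=1/(R_t+1)-1/(m+1)$. The walk finds a new node with probability $(m-R_t)/d$. The conditional expected decrease of $y_t$ in one step is therefore
$$\frac{m-R_t}{d(R_t+1)(R_t+2)}\ge\frac{y_t}{R_t+2}\ge\frac{y_t^2}{1+y_t}.$$
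By concavity, $\mathbb Ey_{t+1}\le\mathbb Ey_t/(1+\mathbb Ey_t)$. Since $y_0\le\frac12$, induction gives $\mathbb Ey_t\le1/(t+2)$. The expectation in (15) is thus at most $1/(m+1)$. Summing over $\ell\ge4$ proves the lemma. ∎

*Proof of Theorem 3.* Let $m$ divide $n$. We first bound the spectral loss $\Delta$ in (10) from below.

If $w\le\frac12$, then $\mu\ge\frac1{48}$, and Lemma 3(i) gives
$$\Delta\ge\frac w{384}\,(D_2+D_3/w).$$
If $w\ge\frac12$, then $\beta\ge\frac1{240}$. In this case $\max(|x+a|,|x-w|)\ge(2-x)/8$ for all $x<1$. Lemmas 2 and 3(ii) then give
$$\Delta\ge\beta\,(D_2/2+D_K/64).$$
So in both cases, for an absolute constant $c_2>0$,
$$\Delta\ge c_2\,w\,\varepsilon .\tag{16}$$

Take $C_0$ from Lemma 4. By Lemma 3(ii), for an absolute constant $c_3$,
$$\langle C_0,C_0-K\rangle=\tfrac12\big(naw-\|K\|^2\big)+\tfrac12\|K-C_0\|^2\le c_3\,\varepsilon .$$
Since $\operatorname{tr}K=\operatorname{tr}C_0=0$, Lemmas 1 and 5 give
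$$\Gamma(K)-\Gamma(C_0)\ge-\lambda\langle C_0,C_0-K\rangle\ge-\frac{c_3w^2\varepsilon}{d(1-w)} .$$
Combining this with (8) and (16),
$$nf_*-F(C)=\Delta+\Gamma(K)-\Gamma(C_0)\ge w\varepsilon\Big(c_2-\frac{c_3w}{d(1-w)}\Big).$$
Set $\Lambda=2c_3/c_2$. The hypothesis on $w$ is equivalent to $w/(d(1-w))\le1/\Lambda$, so the right side is at least $c_2w\varepsilon/2$. Lemma 4 now gives (13).

If $m$ does not divide $n$, apply (13) to $m$ disjoint copies of $C$. These cannot form a clique network, so $F(C)<nf_*$. ∎

## V. Example

Theorems 1–3 might suggest that cliques are optimal at every stable coupling. We now show that this is false for every $d$. Near instability each clique fluctuates almost as a single variable. A node that averages many cliques is then almost determined by the whole system, but poorly determined by any subsystem that misses one clique.

**Theorem 4.** *Let $d\ge1$ and $0<1-w\le e^{-80\sqrt d}$. For every sufficiently large multiple $n$ of $d+1$, there is an admissible network with $F(C)>nf_*$. For these parameters no maximizer of $\mathcal C_N$ is symmetric.*

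*Proof.* Put
$$\theta=1-w,\qquad L=\ln(1/\theta),\qquad p_0=\sqrt{2/(m+2)},\qquad N=\lceil(1-p_0)^{-m}\rceil .$$
Take $N$ cliques with positive weights. Add one hub that has no outputs and receives weight $w/(Nm)$ from each of the other $Nm$ nodes. This network is admissible, and the hub does not alter the law of the cliques.

Write $X$ for the activity of the cliques and $Y$ for that of the hub, and compute variances from $\Sigma$. By (4), the hub increases $F$ by
$$g=\int_0^1p\;\mathbb E_p\ln\frac{\operatorname{Var}(Y\mid X_S)}{\operatorname{Var}(Y\mid X)}\,dp .\tag{17}$$
The logarithm here is always nonnegative.

The hub is driven only by the mode $U=(Nm)^{-1/2}\sum_iX_i$, with gain $k=w/\sqrt{Nm}$. It is independent of the modes orthogonal to $U$. Equation (1) gives
$$\operatorname{Var}U=\frac1\theta,\qquad\operatorname{Cov}(Y,U)=\frac r\theta,\qquad\operatorname{Var}Y=1+\frac{kr}\theta,\qquad\text{where }r=\frac k{1+\theta}.$$
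It follows that
$$\operatorname{Var}(Y\mid X)=1+r^2,\qquad\operatorname{Var}(Y\mid X_S)=1+r^2+r^2\operatorname{Var}(U\mid X_S).$$
If $S$ misses an entire clique, then $\operatorname{Var}(U\mid X_S)\ge1/(N\theta)$. Since $1/(16Nm)\le r^2\le1$, the ratio in (17) is then at least $1/(32N^2m\theta)$. For $p\le p_0$, the choice of $N$ ensures that this happens with probability at least $1-1/e$.

As $p_0\le1/\sqrt2$, we have $\ln N\le\ln2+2mp_0\le\ln2+4\sqrt d$. Hence
$$\ln(32N^2m)\le\ln(256d)+8\sqrt d\le14\sqrt d .$$
Using $L\ge80\sqrt d$, we obtain
$$g\ge\Big(1-\frac1e\Big)\frac{p_0^2}2\,\big(L-14\sqrt d\big)\ge\frac{0.52\,L}{m+2}.$$

On the other hand, keep only the last term of the sum in (7), and use $1-b\ge\theta/2$. This gives
$$f_*\le\frac{m-1}{2m(m+1)}\,(L+\ln2)\le\frac{L+\ln2}{2(m+2)}<g .$$
So this network of $Nm+1$ nodes has $F>(Nm+1)f_*$. Taking $m$ copies of it, together with any number of further cliques, proves the first claim. The second follows from Theorem 2. ∎

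## VI. Discussion

Under the constraints (3), the tendency of neural complexity to favor reciprocal connections and short cycles, identified at weak coupling in [5], determines the exact optimum over a wide range. That range includes all symmetric networks, and all directed networks with $w\le d/(d+\Lambda)$, when $d+1$ divides $n$. The optimum is completely segregated. No connected network on more than $d+1$ nodes attains it, whether lattice, small-world or hierarchical. A peak of complexity within a one-parameter family of graphs should therefore not be read as evidence that the measure rewards communication between modules.

The stability estimate also indicates why optimization produces dense groups of the kind seen in [2], although that study used the earlier covariance formula. Fix $w$, and suppose that a network covered by Theorem 3 attains a fraction $1-\eta$ of the maximum. Since $f_*\le\varphi(b)/m$ and $\|C_0\|^2=nw^2/d$, inequality (13) bounds $\|C-C_0\|^2/\|C_0\|^2$ by $\eta$ times a constant depending only on $w$. High complexity thus forces modules. The total squared weight of the bridges between them is paid for by a proportionate loss.

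Integration can be rewarded near instability, as Theorem 4 shows. By Theorem 2 this requires non-reciprocal connections, and by Theorem 1 the relative gain never exceeds $2/d$.

Several questions remain. We have not optimized $\Lambda$, and the proof gives a large value. For directed networks of small degree at moderate coupling, we therefore have only the approximate optimality of Theorem 1. The coupling at which cliques cease to be optimal lies between the ranges of Theorems 3 and 4, and we have not located it. The hub in our example has many weak inputs, so it does not settle the near-critical problem for graphs of in-degree $d$ with equal weights. Finally, it would be useful to know whether measures built on directed information flow, such as causal density, have connected maximizers under the same constraints.
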